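# EXACT FEW-STEP LIKELIHOODS ARE RUNGE–KUTTA DETERMINANTS: NO SOLVER RESCUES A TRUNCATED TRACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow models used for importance sampling often replace the log-determinant of the sampling map by traces of velocity Jacobians. The replacement is exact in continuous time, but after discretization it biases the weights. We ask whether the solver can be redesigned so that the cheap formula becomes its exact likelihood. We allow any analytic solver that reads finitely many derivatives of the field at finitely many points, including implicit, nonlinear and coordinate-dependent ones. In dimension $d\ge3$ we prove a rigidity theorem: on the Jacobians that enter it with full rank, every exact formula is the log-determinant of a Runge–Kutta method. In every dimension $d\ge2$, traces of products of fewer than $d$ Jacobians are inexact for every consistent solver, even up to the constant that self-normalization removes. The threshold $d$ is sharp. The obstruction appears at no fixed order in the step size, and it requires determinism. With one trace per step the likelihood error can be made $O(h^N)$ for any $N$, and a correction of size $O(h^{N+1})$ in one random coordinate then makes the weights exactly unbiased.

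## 1 INTRODUCTION

A flow proposal does not have to be integrated accurately for importance sampling to be consistent. It is enough to know the density of the map that was run. For the continuous flow, that density requires only the trace of the velocity Jacobian $J$ (Chen et al., 2018). For an Euler step it requires

$$\log\det(I-hJ)=-h\operatorname{tr}J-\tfrac12h^2\operatorname{tr}J^2-\cdots .$$

Anonymous (2027) separate the drift of a few-step solver from the *deployed-likelihood error* $\delta$ caused by truncating this series. They show that $\delta$ can bias an estimate while effective sample size stays unchanged, and they reduce it with the next term, $c_K=\frac12h^2\sum_i\operatorname{tr}J_i^2$.

That separation suggests reversing the design problem. Drift does not affect consistency, so we are free to change the trajectory. **Can we keep the cheap formula and choose a solver for which it is exact?** In one dimension we can, since Euler's determinant is $1-h\operatorname{tr}J$. In higher dimension we have $d$ output coordinates with which to satisfy one scalar equation, and we may use as many stages and derivatives as we like.

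This freedom turns out to produce no new trace formulas. We prove three results.

- **A classification.** For $d\ge3$, an exact trace formula in which every stage has nonzero weight is the log-determinant of a Runge–Kutta method. Its tableau is obtained by linearizing the solver in the velocities (Theorem 1).
- **A sharp impossibility theorem.** For $d\ge2$, no consistent solver has an exact likelihood built from traces of products of fewer than $d$ Jacobians. This covers every quadrature of the divergence and, for $d\ge3$, the $c_K$ correction (Theorem 2).
- **A separation between deterministic and randomized solvers.** With one trace per step, deterministic solvers attain every finite order of likelihood accuracy, and randomized solvers attain zero bias (Theorem 3).

## 2 Related Work

**Cheap and exact likelihoods.** Truncated log-determinant series appear in Behrmann et al. (2019). Traces can be made cheap by the architecture (Chen & Duvenaud, 2019) or by amortization (Jagwani et al., 2026). Jiang et al. (2026, App. A.8) observe that Heun integration of the divergence does not give the density of the Heun map. Existing remedies enlarge and structure the model (Erives et al., 2024), use invertible flow maps (Ruscio et al., 2026), or estimate the determinant without bias (Peng & Gao, 2026). We keep the field arbitrary and quantify over solvers.

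**Impossibility results for volume preservation.** These are the closest earlier results. An exact divergence-only formula forces the solver to preserve volume on divergence-free fields. That is impossible for Runge–Kutta methods (Feng & Shang, 1995), for B-series methods other than the exact flow (Chartier & Murua, 2007; Iserles et al., 2007), and for aromatic Runge–Kutta methods (Laurent et al., 2023). All three classes are affine-equivariant, and the reduction concerns only the first trace. Theorem 2 needs no equivariance or series form, holds in each fixed dimension, and covers every depth below $d$. It also holds for $d=2$, where the midpoint rule does preserve volume.

**Borrowed tools.** The Runge–Kutta determinant formula is known (Bader et al., 2016, Lemma 2.1); our contribution is its necessity. We use the fact that Jacobian determinants are divergences (Ball et al., 1981), the jet calculus of conservation laws (Olver, 1993), and the decomposition of divergence-free polynomials into shears (Andersén, 1990). Theorem 3(i) is an analogue of pseudo-volume-preserving integration (Bogfjellmo, 2019). Part (ii) uses the rank-one determinant identity familiar from planar flows (Rezende & Mohamed, 2015).

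## 3 Preliminaries

**Finite solvers.** Write $j^kv(y)$ for the list of derivatives of $v$ at $y$ of order at most $k$, including its value. A *finite solver* with $s$ stages and derivative order $k\ge1$ maps a source draw $z$ to $T(z)$ through

$$y_i=Y_i\big(z,j^kv(y_1),\dots,j^kv(y_s)\big)\quad(1\le i\le s),\qquad T(z)=Y_0\big(z,j^kv(y_1),\dots,j^kv(y_s)\big).\tag{1}$$

The maps $Y_i$ are real-analytic near the origin. On the zero field, $Y_i(z,0)=z+o_i$ for fixed offsets $o_i$, with $o_0=0$.

Equation (1) describes the whole sampler, with its step sizes absorbed into the $Y_i$, so errors may cancel between steps. It includes Runge–Kutta, multistep, Taylor, Rosenbrock and finite-difference schemes. Time runs from $1$ to $0$. We call the solver *consistent* if $\nabla T(0)=(1-\varepsilon)I+O(\varepsilon^2)$ for $v(x)=\varepsilon x$.

**Test fields.** For the negative results it suffices to test on time-independent polynomial fields of degree at most $s(k+3)$. For small $(z,v)$, the implicit function theorem solves (1) analytically. If two stage points coincide for all such $(z,v)$, we merge the stages and keep the same test fields. We assume this has been done.

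**Likelihood rules.** Put $J_i=\nabla v(y_i)$ and $\mathbf J=(J_1,\dots,J_s)$. A *rule* is a function $\ell(\mathbf J)$, analytic near $0$, with $\ell(0)=0$. It reports $\log q^{\rm dep}=\log p_{\rm base}(z)-\ell$, so its error is

$$\delta=\log q^{\rm dep}-\log q=\log\det\nabla T-\ell(\mathbf J).$$

A *trace rule of depth $r$* is an analytic function of the numbers $\operatorname{tr}(J_{i_1}\cdots J_{i_m})$ with $m\le r$.

## 4 A Classification of Exact Likelihood Rules

### 4.1 Problem: which rules are exact for some solver

Suppose $T$ is a diffeomorphism of $\mathbb R^d$, the target $p$ is positive, and $pe^{-\delta}$ is integrable. Self-normalized importance sampling then converges to expectations under the density proportional to $pe^{-\delta}$. It is consistent for all bounded observables exactly when $\delta$ is constant almost everywhere.

We therefore call a rule *exact* for a solver if $\delta$ is independent of $z$ near $0$ for every sufficiently small test field. The constant may depend on the field.

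Define the gradient $C_i(\mathbf J)$ by $d_{J_i}\ell[H]=\operatorname{tr}(C_iH)$. Stage $i$ is *active* if $C_i(0)$ is invertible. For a trace rule, $C_i(0)=\beta_iI$, so a stage is active when its quadrature weight $\beta_i$ is nonzero.

### 4.2 Exact rules are Runge–Kutta determinants

Let $v_l$ denote the velocity argument at stage $l$, and define the $d\times d$ matrices

$$a_{il}=\frac{\partial Y_i}{\partial v_l}(0),\qquad b_l=\frac{\partial Y_0}{\partial v_l}(0).$$

**Theorem 1 (rigidity).** Let $d\ge3$ and let $\ell$ be exact for a finite solver. Set the Jacobians of the inactive stages to zero. Then

$$\ell(\mathbf J)=\log\det\Big(I-\big[(a_{il}-b_l)J_l\big]_{i,l}\Big)-\log\det\Big(I-\big[a_{il}J_l\big]_{i,l}\Big),\tag{2}$$

where the block indices run over the active stages. If $\ell$ is a trace rule, these $a_{il}$ and $b_l$ are scalar multiples of $I$.

Conversely, (2) is exact for the Runge–Kutta method $y_i=z+\sum_la_{il}v(y_l)$, $T=z+\sum_lb_lv(y_l)$.

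*Proof idea.* Restrict to fields on which the rule reports a constant. Conservation of volume forces the Jacobian determinant of each stage map to lose its dependence on high derivatives. A two-wave perturbation then shows that the stage map itself loses that dependence. On each level set of $\ell$, the solver thus uses only velocities. A flux identity shows that $\ell$ is an envelope of Runge–Kutta determinants, and for $d\ge3$ such an envelope has only one member. App. B gives the full proof. □

### 4.3 No truncation is exact

**Theorem 2 (depth $d$ is necessary and sufficient).** Let $d\ge2$. For every consistent finite solver and every trace rule of depth $r<d$, the error $\delta$ is nonconstant for Lebesgue-almost every sufficiently small test field. Euler's method has an exact trace rule of depth $d$.

The proof is in App. C.

**Interpretation and scope.** The truncation bias cannot be removed by changing the solver within the class (1). Having $\nabla_z\delta\ne0$ somewhere is an open condition on $v$ in $C^{k+2}$, so the bias persists for networks close to these test fields. The theorem does not say that the bias is large, and the next result shows that it need not be.

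### 4.4 One random coordinate removes the bias

For a vector field $f$, set

$$\Lambda[f]=\int_0^1\operatorname{adj}(I+t\nabla f)\,f\,dt .$$

At a given step, freeze the time argument of $v$ and define

$$f_0=0,\qquad r_n=hv-\Lambda[f_n],\qquad f_{n+1}=f_n+r_n,\qquad u=\operatorname{adj}(I+\nabla f_N)^{-1}r_N .$$

The integrand is polynomial in $t$, so these are finite formulas in the derivatives of $v$ at one point. Draw $\iota$ uniformly from $\{1,\dots,d\}$, independently at each step, and move from $x$ to the solution $x'$ of

$$x=x'+f_N(x')+d\,u_\iota(x')\,e_\iota .\tag{3}$$

After $K=1/h$ steps, report

$$q^{\rm dep}=p_{\rm base}(z)\prod_{i=1}^K(1+h\operatorname{tr}J_i),\tag{4}$$

where $J_i$ is evaluated at the endpoint of step $i$.

**Theorem 3 (one trace per step).** Fix $N\ge1$. Suppose $v$ and each of its spatial derivatives are bounded uniformly in space and time. For all sufficiently large $K$:

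(i) Without the last term of (3), the solver is deterministic, each step is an Euler step up to $O(h^2)$, and $\sup|\delta|=O(h^N)$.

(ii) The last term of (3) is $O(h^{N+1})$. With it, for every $\phi$ such that $p\phi$ is integrable,

$$\mathbb E\big[\phi(x_K)\,p(x_K)/q^{\rm dep}\big]=\int\phi\,p .$$

The proof is in App. D.

**Remark 1.** By part (i), no fixed set of order conditions can prove Theorem 2. Part (ii) shows that determinism is essential. The construction uses adjugates, and we do not claim that it is cheaper than evaluating Euler's determinant.

## 5 Worked Cases

Table 1 applies the theorems to rules that sum one contribution per stage.

*Table 1: Whether some finite solver makes a rule exact, for $d\ge3$.*

| Contribution of one stage | Exact for some solver? | Reason |
|---|---|---|
| $-h\operatorname{tr}J$ | no | depth 1 |
| $-h\operatorname{tr}J-\frac12h^2\operatorname{tr}J^2$ | no | depth 2 |
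| $\log(1-h\operatorname{tr}J)$ | no | depth 1 |
| any rational function with linear term $-h\operatorname{tr}J$ | no | (2) makes $e^\ell$ rational |
| $\log\det(I-(1-\theta)hJ)-\log\det(I+\theta hJ)$ | yes | the $\theta$-method |

The fourth row uses the fact that the exponential of a nonconstant rational function is not rational. It excludes Taylor and Padé approximations of the log-determinant of every degree, including degrees above $d$. By Theorem 1, the last row lists all exact one-stage trace rules with linear term $-h\operatorname{tr}J$.

## 6 Conclusion

The trace formula for a continuous flow has no exact counterpart among deterministic finite solvers in dimension two or more. In dimension three or more, nonlinear updates and higher derivatives yield no exact formulas on active stages beyond the Runge–Kutta determinants. A deterministic pipeline with a truncated trace rule therefore has to control its bias. A small random correction can remove that bias entirely.

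**AI use statement.** This paper was written by an AI model. The proofs have not been machine-checked.

**Reproducibility statement.** No claim depends on an experiment. Apps. A–D contain the proofs, and App. E states their limits.

## A Notation and standing assumptions

Apps. B and C work in small connected neighborhoods of the origin, shrunk finitely many times. For a function $H(y,j^mv)$, the total derivative $DH$ is the Jacobian of $y\mapsto H(y,j^mv(y))$. A dot denotes a first variation. We use two standard facts.

**(F1) Piola's identity.** The columns of $\operatorname{adj}\nabla f$ are divergence-free. Hence the variation of $\det\nabla f$ is $\operatorname{div}(\operatorname{adj}(\nabla f)\dot f)$. If $\det\nabla f$ is a positive constant, the variation of $\log\det\nabla f$ is $\operatorname{div}((\nabla f)^{-1}\dot f)$.

**(F2) Shears span.** Homogeneous divergence-free polynomial fields of degree $m$ are spanned by the fields $E\xi\,(\xi\cdot y)^m$, with $E$ skew-symmetric and $\xi\in\mathbb R^d$. Indeed, the Poincaré lemma writes such a field as a sum of terms $E\nabla\psi$ with $\psi$ homogeneous of degree $m+1$, and powers of linear forms span these $\psi$.

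## B Proof of Theorem 1

We decouple the stages (B.1), prove an order-reduction lemma (B.2), apply it on level sets of the rule (B.3), derive an envelope identity (B.4), and collapse the envelope (B.5–B.6). Sections B.1–B.4 hold for all $d\ge2$.

### B.1 The stages may read independent fields

**Lemma 4.** If $\ell$ is exact, then

$$\log\det\nabla T=\ell(\mathbf J)\tag{5}$$

holds even when each stage reads its own smooth field, provided $z$ and the $(k+1)$-jets at the stages are small.

*Proof.* Implicit differentiation of (1) expresses $\delta$ as an analytic function $\mathcal D$ of $z$ and the $(k+1)$-jets at the stages. It expresses $\nabla_z\delta$ as an analytic function $\mathcal D^+$ of $z$ and the $(k+2)$-jets. These formulas use only the chain rule, so they remain valid for independent fields.

No two stage points coincide identically. By analyticity, they are pairwise distinct for some arbitrarily small $(z,v)$. Test fields interpolate arbitrary $(k+2)$-jets at $s$ distinct points: to prescribe the jet at one point, multiply a polynomial of degree $k+2$ by the $(k+3)$-th powers of affine functions vanishing at the other points.

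Take any data $(z',\mathbf j')$ close to those of $(z,v)$. Put $y_i'=Y_i(z',\mathbf j')$ and interpolate $\mathbf j'$ at these points by a test field $v'$ close to $v$. By local uniqueness, the $y_i'$ are the stage points of $(z',v')$. Thus $\mathcal D^+$ vanishes on an open set, and hence identically.

Fix a small $z_1\ne0$. Any sufficiently small data can be realized by small independent fields whose $i$-th member vanishes near $z_1+o_i$, by multiplying Taylor polynomials by fixed cutoffs. Since $\mathcal D^+=0$, the error at $z$ equals the error at $z_1$, which is zero. So $\mathcal D=0$. □

From now on the inactive stages read the zero field and are dropped. Every remaining $C_i$ is invertible near $0$.

### B.2 An order-reduction lemma

Fix a stage $i$, small matrices $J_l$ for $l\ne i$, and a small number $c$. Consider the equation

$$\ell(J_1,\dots,\nabla v(y),\dots,J_s)=c,\tag{6}$$

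with $\nabla v$ in slot $i$, and write $C=C_i$.

We can solve (6) for one entry $\partial_av_b$. By the Cauchy–Kovalevskaya theorem, a local analytic solution exists for arbitrary analytic choices of the other components of $v$ and of $v_b$ on a hyperplane $y_a=\text{const}$, provided their first derivatives are small. Consequently the $m$-jets of solutions, with their base points, form a manifold $\mathcal E^m$. It is cut out regularly by (6) and its total derivatives of order less than $m$. Its coordinates are $y$ and the jet entries other than $\partial_av_b$ and its derivatives. The coordinates on $\mathcal E^0$ are $(y,v)$.

For $m\ge1$, the tangent space to a fiber of $\mathcal E^m\to\mathcal E^{m-1}$ consists of the homogeneous fields $w$ of degree $m$ with $\operatorname{div}(Cw)=0$, where $C$ is frozen at the given jet. For $m\ge2$ the fibers are affine. By (F2), the tangent space is spanned by the waves

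$$w^m_{E,\xi}(y)=C^{-1}E\xi\,(\xi\cdot y)^m/m!.$$

We say that a function of solution jets has *order at most $m$* if it is a function on $\mathcal E^m$.

**Lemma 5.** Let $H$ have order at most $m$, where $m\ge1$. Then $H$ has order at most $m-1$ in each of these cases:

(a) $DH$ has order at most $m$;

(b) $H$ takes values in $\mathbb R^d$, $DH$ is invertible, and $\det DH$ has order at most $m$.

*Proof.* Fix a point of $\mathcal E^{m+1}$. Let $\sigma(E,\xi)$ be the derivative of $H$ along $w^m_{E,\xi}$, which is a polynomial in $(E,\xi)$. It suffices to show that $\sigma=0$.

The matrix $DH$ is affine in the derivatives of order $m+1$, and $\partial_jw^{m+1}_{E,\xi}=\xi_jw^m_{E,\xi}$. Adding $t\,w^{m+1}_{E,\xi}$ to the jet therefore changes $DH$ by $t\,\sigma(E,\xi)\xi^\top$. This proves (a).

For (b), put $g=(DH)^{-1}\sigma(E,\xi)$ and $g'=(DH)^{-1}\sigma(E',\xi')$. Adding both waves leaves the determinant unchanged, so for small $t,t'$,

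$$1=\det\big(I+tg\xi^\top+t'g'\xi'^\top\big)=(1+t\,\xi\cdot g)(1+t'\xi'\cdot g')-tt'(\xi\cdot g')(\xi'\cdot g).$$

The linear terms give $\xi\cdot g=\xi'\cdot g'=0$. Hence $(\xi\cdot g')(\xi'\cdot g)=0$ as a polynomial in $(E,\xi,E',\xi')$. One factor vanishes identically, and either alternative gives $\sigma=0$. □

### B.3 On a level set the solver uses only velocities

Let the stages $l\ne i$ read fixed small affine fields with Jacobians $J_l$, and let stage $i$ read $v$. Using $y=y_i$ as the independent variable, solve (1) as

$$z=G(y,j^kv),\qquad T=F(y,j^kv),\qquad y_l=H_l(y,j^kv)\quad(l\ne i).$$

These maps are analytic, and their total derivatives are close to $I$. Put $\Delta_l=\det(\partial z/\partial y_l)$.

**Lemma 6.** On solutions of (6), the maps $F$, $G$ and $H_l$ depend only on $(y,v(y))$.

*Proof.* Let $v$ solve (6), so that $\det\nabla T=e^c$. Perturb the field at any one stage $l$, possibly $l=i$, by $\varepsilon w$, where $w$ has small compact support.

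The displacement of the stage points does not change $\ell$ to first order. The affine fields have constant Jacobians, and the left side of (6) is constant in $y$. So (5) and (F1) give

$$\operatorname{div}_z\big((\nabla T)^{-1}\dot T\big)=\operatorname{tr}\big(C_l\nabla w(y_l)\big).$$

The variation $\dot T$ has compact support. Integrating and changing variables yields $\int\Delta_l\operatorname{tr}(C_l\nabla w)\,dy_l=0$. Since $w$ is arbitrary,

$$\text{the columns of }\Delta_lC_l\text{ are divergence-free in the variable }y_l.\tag{7}$$

Take $l=i$, so that $\Delta_i=\det DG$. The matrix $C_i$ is invertible and has order at most 1. Hence (7) expresses $D\log\Delta_i$ as a function of order at most 2. Repeated use of Lemma 5(a) shows that $\Delta_i$ has order at most 1, and so does $\det DF=e^c\Delta_i$. Repeated use of Lemma 5(b) shows that $G$ and $F$ have order 0.

Now take $l\ne i$, and suppose $H_l$ has order at most $m$ with $m\ge1$. Then $\Delta_l=\det DG/\det DH_l$ has order at most $m+1$. Equation (7) expresses $D\log\Delta_l$ through $DH_l$, $C_l$ and $DC_l$, so it too has order at most $m+1$. By Lemma 5(a), $\Delta_l$ has order at most $m$, and hence so does $\det DH_l$. By Lemma 5(b), $H_l$ has order at most $m-1$. Induction finishes the proof. □

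Let $\bar Y_l(z,\mathbf v,\mathbf J)$ be $Y_l$ evaluated on the affine jets $(v_m,J_m,0,\dots)$. Define the *tableau at $\mathbf J$* by

$$B(\mathbf J)=\frac{\partial(\bar Y_0,\dots,\bar Y_s)}{\partial(z,v_1,\dots,v_s)}(0,0,\mathbf J),$$

with blocks $B_{lm}$ for $0\le l,m\le s$.

**Corollary 7.** $B(\mathbf J)$ does not change when one $J_i$ moves within a level set of $\ell$.

*Proof.* Given $(z,\mathbf v,\mathbf J)$, put $y_l=\bar Y_l(z,\mathbf v,\mathbf J)$ and let stage $l$ read $v_l+J_l(y-y_l)$. Changing $J_i$ within the level set gives another solution of (6) with the same value at $y_i$. By Lemma 6, $z$, $T$ and all the $y_l$ are unchanged, and hence so are all the $v_l$. The stage equations show that every $\bar Y_l(z,\mathbf v,\cdot)$ is unchanged. Now differentiate in $(z,\mathbf v)$. □

### B.4 The envelope identity

For a tableau $B$ near $B(0)$, define

$$S_l=B_{l0}+\sum_{m\ge1}B_{lm}J_mS_m,\qquad W=B_{00}+\sum_{m\ge1}B_{0m}J_mS_m,\qquad R(B,\mathbf J)=\log\det W.$$

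Applying (5) to affine fields with data $(0,0,\mathbf J)$ gives

$$\ell(\mathbf J)=R(B(\mathbf J),\mathbf J).\tag{8}$$

To isolate slot $i$, consider the linear relations $(dT,dy_1,\dots,dy_s)=B\,(dz,dv_1,\dots,dv_s)$ together with $dv_l=J_l\,dy_l$ for $l\ne i$. Solve them as

$$\binom{dT}{dz}=\Gamma\binom{dy_i}{dv_i},\qquad \Gamma=\begin{pmatrix}A'&N'\\A&N\end{pmatrix}.$$

The matrix $\Gamma$ is analytic in $B$ and the $J_l$ with $l\ne i$. Then

$$W=PQ^{-1},\qquad P=A'+N'J_i,\qquad Q=A+NJ_i .$$

The gradient of $R$ in $J_i$ at fixed $B$ is $P^{-1}N'-Q^{-1}N$.

**Lemma 8.** At $B=B(\mathbf J)$ we have $P^{-1}N'-Q^{-1}N=C_i(\mathbf J)$.

*Proof.* Let all stages read affine fields with data $(0,0,\mathbf J)$. Then $C=C_i$ is constant. By (7), $\det DG$ is constant, and therefore so is $\det DF$.

Perturb the field at stage $i$ by $\varepsilon w$, and define the linear differential operator

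$$Lw=(DF)^{-1}\dot F-(DG)^{-1}\dot G,$$

with variations taken at fixed $y$. By (5) and (F1),

$$\operatorname{div}(Lw)=\operatorname{div}(Cw).\tag{9}$$

On any open set where $\operatorname{div}(Cw)=0$, the $k$-jet of $w$ is tangent to $\mathcal E^k$. There Lemma 6 gives

$$Lw=M(y)w,\qquad M=(DF)^{-1}\partial_vF-(DG)^{-1}\partial_vG .$$

At the base point, $M=P^{-1}N'-Q^{-1}N$. We must show that $M=C$.

By (9), $MC^{-1}u$ is divergence-free whenever $u$ is. Affine divergence-free fields vanishing at a chosen point show that $MC^{-1}=\mu(y)I$. Constant fields then show that $\mu$ is constant.

Take a smooth bump $\varphi_+$ of unit mass and a disjoint translate $\varphi_-$ of it along $e_1$. Integrating $\varphi_+-\varphi_-$ in the first coordinate gives a compactly supported field $u$ with $\operatorname{div}u=\varphi_+-\varphi_-$. Choose a compactly supported $\chi$ equal to 1 near $\operatorname{supp}\varphi_+$ and to 0 near $\operatorname{supp}\varphi_-$. The field $u$ is divergence-free near $\operatorname{supp}\nabla\chi$. With $w=C^{-1}u$,

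$$1=\int\chi\operatorname{div}(Lw)=-\int\nabla\chi\cdot Lw=-\mu\int\nabla\chi\cdot u=\mu.\qquad\square$$

Differentiating (8) and using Lemma 8 in every slot gives the envelope identity

$$\partial_BR(B(\mathbf J),\mathbf J)\circ dB_{\mathbf J}=0.\tag{10}$$

At $\mathbf J=0$, Lemma 8 reads $b_i=C_i(0)$. There $A=A'=I$ and $N'-N=b_i$. It follows that, near $(B(0),0)$, the matrix $\Gamma$ is invertible and $J_i\mapsto W$ is a local diffeomorphism.

### B.5 The envelope has one member

**Lemma 9.** Let $d\ge3$ and $\lambda>0$. The constant 1, the entries of $W$ and the entries of $W^{-1}$ are linearly independent on every nonempty open subset of $\{\det W=\lambda\}$.

*Proof.* The manifold is connected, so a relation $\kappa+\operatorname{tr}(UW)+\operatorname{tr}(VW^{-1})=0$ extends to all of it by analyticity. Replace $W$ by $W\operatorname{diag}(t)$, where $t_j>0$ and $\prod_jt_j=1$. For $d\ge3$, the functions $1,t_j,t_j^{-1}$ are distinct characters of this group and are therefore linearly independent. So the three terms of the relation vanish separately. Matrices of any fixed positive determinant span all matrices, which gives $U=V=0$. □

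Choose a small $\mathbf J^*$ at which $dB$ has maximal rank; such points form a nonempty open set. Put $B^*=B(\mathbf J^*)$, and let $\mathcal L$ be the local fiber $\{B(\mathbf J)=B^*\}$. By the constant-rank theorem, $dB_{\mathbf J}$ has the same image at every point of $\mathcal L$. For $\dot B$ in this image, set

$$\Phi(\mathbf J)=\partial_BR(B^*,\mathbf J)[\dot B].$$

By (10), $\Phi=0$ on $\mathcal L$. We show that $\Phi$ vanishes everywhere.

First fix all slots except $i$, and write $\dot\Gamma\,\Gamma^{-1}=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}$. These blocks do not depend on $J_i$. We have $\dot P=X_{11}P+X_{12}Q$ and $\dot Q=X_{21}P+X_{22}Q$, so

$$\Phi=\operatorname{tr}(X_{11}-X_{22})+\operatorname{tr}(X_{12}W^{-1})-\operatorname{tr}(X_{21}W).\tag{11}$$

We now prove the following by induction on $i$: for every $\mathbf J\in\mathcal L$ and all small $J_1',\dots,J_i'$,

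$$\Phi(J_1',\dots,J_i',J_{i+1},\dots,J_s)=0.$$

The case $i=0$ has been shown. For the inductive step, fix $\mathbf J\in\mathcal L$. Let $\Sigma$ be a small piece, through $J_i$, of the level hypersurface of $\ell$ in slot $i$. By Corollary 7, moving $J_i$ in $\Sigma$ keeps $\mathbf J$ in $\mathcal L$. The inductive hypothesis therefore says that

$$\Phi(J_1',\dots,J_{i-1}',\,\cdot\,,J_{i+1},\dots,J_s)\quad\text{vanishes on }\Sigma .$$

When $J_l'=J_l$ for all $l<i$, equation (8) shows that $W$ maps $\Sigma$ onto an open subset of $\{\det W=e^{\ell(\mathbf J)}\}$. The $2d^2+1$ functions of Lemma 9 are then independent on $\Sigma$. Independence is witnessed by finitely many points, so it persists when the $J_l'$ are close to the $J_l$. For those $J_l'$, every coefficient in (11) is zero, and $\Phi$ vanishes for all $J_i'$. Analyticity extends this to all small $J_l'$, completing the induction.

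Thus $R(B(\mathbf J),\mathbf J')$ has zero derivative in $\mathbf J$ on an open set. By analyticity it is independent of $\mathbf J$. Comparing $\mathbf J=\mathbf J'$ with $\mathbf J=0$ gives

$$\ell(\mathbf J')=R(B(0),\mathbf J').$$

At the origin, $B_{l0}=I$, $B_{il}=a_{il}$ and $B_{0l}=b_l$. So $W$ is the Jacobian of the Runge–Kutta method in the theorem, and the Schur complement formula turns $\log\det W$ into (2). This also proves the converse.

### B.6 Trace rules have scalar tableaux

For a trace rule, $b_i=C_i(0)=\beta_iI$ with $\beta_i\ne0$. The quadratic part of $\log\det W$ is

$$\sum_{i,l}\beta_i\operatorname{tr}(a_{il}J_lJ_i)-\tfrac12\operatorname{tr}\Big[\Big(\sum_i\beta_iJ_i\Big)^2\Big].$$

A trace rule vanishes whenever all Jacobians are strictly upper triangular in a common basis. In any basis, with matrix units $E_{ab}$, take $J_l=tE_{12}$ and $J_i=tE_{23}$, and set the other Jacobians to zero. If $i=l$, take $J_i=t(E_{12}+E_{23})$. The quadratic part equals $t^2\beta_i(a_{il})_{31}$. Hence the $(3,1)$ entry of $a_{il}$ is zero in every basis, so $a_{il}$ is scalar. □

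## C Proof of Theorem 2

Suppose a trace rule of depth $r<d$ is exact. Applying Lemma 4 and consistency to $v(x)=\varepsilon x$ gives $\sum_i\beta_i=-1$. Keep one stage with $\beta=\beta_i\ne0$, let the others read the zero field, and write $a=a_{ii}$.

**The case $d\ge3$.** By Theorem 1, $a$ is scalar. Put $\theta=-a$ and $\eta=\beta-a$. Let $\epsilon_m$ be the elementary symmetric functions of the eigenvalues of $J$, with $\epsilon_0=1$. Then

$$e^{\ell(J)}=\frac{\sum_{m=0}^d\eta^m\epsilon_m}{\sum_{m=0}^d\theta^m\epsilon_m}.$$

Small matrices realize an open set of values $(\epsilon_1,\dots,\epsilon_d)$. By Newton's identities, a rule of depth less than $d$ does not depend on $\epsilon_d$. Therefore

$$\eta^d\sum_m\theta^m\epsilon_m=\theta^d\sum_m\eta^m\epsilon_m$$

as polynomials. The coefficients of $1$ and $\epsilon_1$ give $\eta^d=\theta^d$ and $\eta^d\theta=\theta^d\eta$. These force $\eta=\theta$, contradicting $\beta\ne0$.

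**The case $d=2$.** Here $\ell$ is a function of $\operatorname{tr}J$. On small traceless matrices, $\ell=0$ and $C=\beta I$, and Corollary 7 gives $B(J)=B(0)$. Lemma 8, with $N=-a$ and $N'=\beta I-a$, yields

$$\beta I=(I+N'J)^{-1}N'-(I+NJ)^{-1}N=\beta\,(I+N'J)^{-1}(I+JN)^{-1}.$$

So $(I+JN)(I+N'J)=I$ for all small traceless $J$.

The linear term says that $a-\frac\beta2I$ anticommutes with every traceless matrix. It then commutes with the product of $\operatorname{diag}(1,-1)$ and $E_{12}+E_{21}$. That product is itself traceless and invertible, so $a=\frac\beta2I$. The quadratic term now reads $-\frac14\beta^2J^2=0$, which is false.

**Genericity and sharpness.** Since the rule is not exact, there is a $z_0$ for which the analytic function $v\mapsto\nabla_z\delta(z_0)$ is not identically zero. Its zero set has measure zero. Finally, Newton's identities express $\det(I-hJ)$ through $\operatorname{tr}J,\dots,\operatorname{tr}J^d$, so Euler's exact rule has depth $d$. □

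## D Proof of Theorem 3

Integrating (F1) along $t\mapsto\mathrm{id}+tf$ gives $\det(I+\nabla f)=1+\operatorname{div}\Lambda[f]$. Hence

$$\det(I+\nabla f_N)=1+h\operatorname{tr}J-\operatorname{div}r_N.\tag{12}$$

Write $\Lambda[f]=f+\mathcal Q[f]$, where $\mathcal Q$ is a polynomial in $(f,\nabla f)$ with no terms of degree below 2. Then

$$f_{n+1}=hv-\mathcal Q[f_n],\qquad r_{n+1}=\mathcal Q[f_n]-\mathcal Q[f_n+r_n].$$

By induction, $f_n$ and $r_n$ are polynomials in $h$ and finitely many derivatives of $v$, divisible by $h$ and $h^{n+1}$ respectively. So $f_N=hv+O(h^2)$ and $r_N,u=O(h^{N+1})$, uniformly in $C^1$.

For small $h$, the right side of (3), with or without its last term, is the identity plus a contraction. It is therefore an orientation-preserving diffeomorphism of $\mathbb R^d$. Also $1+h\operatorname{tr}J\ge\frac12$.

**Part (i).** By (12), each step contributes $O(h^{N+1})$ to $\delta$. There are $1/h$ steps.

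**Part (ii).** Let $\Psi_\iota(x')$ be the right side of (3). The rank-one determinant identity gives

$$\det\nabla\Psi_\iota=\det(I+\nabla f_N)+d\,(\nabla u_\iota)^\top\operatorname{adj}(I+\nabla f_N)\,e_\iota .$$

By (F1), the last term has mean $\operatorname{div}(\operatorname{adj}(I+\nabla f_N)u)=\operatorname{div}r_N$. Combining this with (12),

$$\mathbb E_\iota\det\nabla\Psi_\iota=1+h\operatorname{tr}J .$$

For any integrable $\psi$, the substitution $x=\Psi_\iota(x')$ now gives

$$\int\mathbb E_\iota\left[\frac{\psi}{1+h\operatorname{tr}J}\big(\Psi_\iota^{-1}(x)\big)\right]dx=\int\psi(x')\,\frac{\mathbb E_\iota\det\nabla\Psi_\iota(x')}{1+h\operatorname{tr}J(x')}\,dx'=\int\psi .$$

Apply this identity to the $K$ independent steps in reverse order, starting from $\psi=p\phi$. The factor $p_{\rm base}(z)$ in (4) cancels the density of $z$, which proves the claim. □

## E Failure modes and boundary cases

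**Inactive stages.** Theorem 1 does not classify how a rule depends on inactive stages. For example, updating one coordinate at a time uses $d$ stages per step, and the stage for coordinate $j$ contributes exactly $\log(1-hJ_{jj})$. These stages have rank-one gradients, and the rule is not a trace rule. Theorem 2 places no restriction on inactive stages.

**Dimension two.** Lemma 9 fails for $d=2$, because $W^{-1}$ is then linear in $W$ at fixed determinant. Theorem 2 still holds, but we do not know whether the full classification does.

**Other models.** The negative results concern a fixed number of analytic stages, rules that read Jacobians, and unrestricted fields. They do not cover adaptive stopping, solvers on an enlarged state space, or fields restricted to a special class such as gradients.
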